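# WHAT SURVIVES FORGETTING: JEPA WORLD MODELS KEEP THE VARIABLES FARTHEST FROM THE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint-embedding predictive architecture (JEPA) with a trainable target can lower its loss by suppressing state variables. Existing selection rules do not cover nonlinear physical systems, whose variables drive one another. We determine what is retained in nonlinear controlled diffusions, over all bounded measurable encoders, as the frame interval $h$ tends to zero. Lie brackets give each variable a *depth*, the number of integrations separating it from the noise. We prove that variation at depth $k$ costs $h^{2k+1}$, identify the exact limiting energy, and show that near-optimal encoders of any fixed width converge to functions of the deepest variables alone. Gradient flow from a random initialisation removes the other layers one at a time. The linear decodability of an intermediate variable rises and then falls to zero, although the latent remains injective. In a feedback-linearisable system with actuator noise, the survivors are the flat outputs of the longest integrator chains, and the latent distance can identify every equilibrium goal exactly when all chains have the same length. In a pushing model, disturbing the block leaves only the pusher, and disturbing the pusher leaves only the block.

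## 1 INTRODUCTION

Where noise enters a system decides what a JEPA keeps of it. World models such as LeWorldModel train one encoder to supply both the context and the target of a predictor, regularise the latent distribution, and plan by latent distance to a goal (Maes et al., 2026; Balestriero & LeCun, 2025). Anonymous (2027) showed that the gradient through the target suppresses variables that are already represented. For a linear encoder and independent Gaussian factors, a factor with innovation $q$ retains variance $(1-q/2\lambda)_+$ at regularisation weight $\lambda$.

That study leaves the physical case open. Its pushing model first acquires and later suppresses the block that the planner must move. On its manipulation benchmark, measured innovations do not predict which variables are lost. Physical variables are dependent, and a nonlinear encoder can choose among all functions of the state, so a ranking of named coordinates cannot settle what it keeps.

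We replace that ranking by a filtration that does not depend on coordinates. A random force changes a velocity directly, a position after one integration, and the position of a coupled body after three. These variables have innovations of order $h$, $h^3$ and $h^7$. The difficulty is to control encoders that are merely measurable and change with $h$, since they might avoid these costs by oscillating at fine scales. We prove that they cannot.

The paper has three main results.

- **A selection theorem for nonlinear systems** (§2). Near-optimal encoders converge to functions of the deepest variables and solve an explicit variational problem there. For covariance penalties and fixed-projection SIGReg, no regularisation weight prevents this.
- **The order of acquisition and suppression** (§3). Target gradients remove depth $k$ at training time $h^{-(2k+1)}$. A variable becomes more linearly decodable with each stage until its own layer is removed.
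- **A criterion for harm to planning** (§4). With actuator noise, forgetting computes the flat outputs used in nonlinear control. The controllability indices decide whether the result suffices for reaching goals.

## 2 How depth determines the representation

**Setting.** The state $X_t\in\mathbb R^n$ follows

$$dX_t=f_a(X_t)\,dt+\sum_{j=1}^m g_j(X_t)\circ dW^j_t .\tag{1}$$

The logged action $a$ belongs to a finite set and is held for one frame of length $h$. The observation is an unknown injective measurable function of the state, so an encoder is a Borel map $\phi:\mathbb R^n\to\mathbb R^D$. The context $c$ contains $\phi(X_0)$, $a$, and any number of earlier latents and actions. The objective is

$$\mathcal L_h(\phi)=\min_P\mathbb E\|P(c)-\phi(X_h)\|^2+\lambda_h\,\mathcal R\big(\text{law of }\phi(X_h)\big),\qquad \mathcal R\ge0 .\tag{2}$$

Define the ideal prediction and the latent innovation by

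$$T_h\phi(x,a)=\mathbb E[\phi(X_h)\mid X_0=x,a],\qquad \mathcal E_h(\phi)=\mathbb E\|\phi(X_h)-T_h\phi(X_0,a)\|^2 .$$

The prediction term in (2) is at least $\mathcal E_h(\phi)$, with equality when $\phi$ is injective. All proofs are in Appendix A.

**Depth.** Put $Y^a_{0,j}=g_j$ and $Y^a_{k+1,j}=[f_a,Y^a_{k,j}]$. We call (1) a *staircase system* if there are coordinates $x=(x^0,\dots,x^r)$, in nonempty blocks, such that

$$dx^0=F^0(x,a)\,dt+\sum_jG_j(x)\circ dW^j,\qquad dx^k=F^k(x^{k-1},x^k,\dots,x^r,a)\,dt\quad(1\le k\le r),\tag{3}$$

and the following conditions hold. Here $\nabla_k$ differentiates in block $k$.

- **(H)** For each $a$ and $k\le r$, the fields $Y^a_{i,j}$ with $i\le k$, together with their iterated brackets, span the directions of $x^0,\dots,x^k$ at every point.
- **(A)** The couplings $\nabla_{k-1}F^k$ do not depend on the action.

Block $x^k$ has *depth* $k$. The learner does not know these coordinates. Condition (A) holds if actions enter additively, or through the same fields as the noise. We call the latter case, $f_a=f+\sum_ja_jg_j$, *actuator noise*.

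**Proposition 1 (The staircase is a normal form).** *Consider a smooth system with actuator noise in which the fields $Y^a_{i,j}$, $i\ge0$, generate a Lie algebra of full rank everywhere. Every point of an open dense set has a neighbourhood with staircase coordinates.*

We assume that such coordinates exist globally, and that the coefficients in (3) are smooth with all derivatives of polynomial growth. We also make the following assumptions on the data.

- The pair $(X_0,a)$ has a density $p_h(x,a)$ that converges locally uniformly to a positive continuous probability density $p$ as $h\to0$.
- The limiting state law $\mu$ has density $\rho=\sum_ap(\cdot,a)$, and $\sqrt\rho$ is a Schwartz function.
- Solutions do not explode, and each moment of $X_t$ is bounded uniformly over $0\le t\le h\le1$.
- The law of $X_0$ is absolutely continuous with respect to the law $\mu_h$ of $X_h$.

The data need not be stationary, reversible or Gaussian.

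**The limiting energy.** Let $\mathcal H_k\subset L^2(\mu)$ consist of the functions of $x^{\ge k}=(x^k,\dots,x^r)$, and let $\mathcal H_{r+1}$ be the constants. Write $\Pi_k$ for conditional expectation onto $\mathcal H_k$. Noise channel $j$ reaches block $k$ along the vector

$$b^0_j=G_j,\qquad b^k_j=(\nabla_{k-1}F^k)\,b^{k-1}_j .$$

With $Z^k_j=b^k_j\cdot\nabla_k$, set

$$\mathcal Q_k(u)=c_k\sum_j\int\|Z^k_ju\|^2\,d\mu,\qquad c_k=\frac{(k!)^2}{(2k)!\,(2k+1)!}.\tag{4}$$

We take the closure of this form from smooth compactly supported functions of $x^{\ge k}$, with value $+\infty$ outside its domain. It is a Dirichlet form on $\mathcal H_k$. Its nonnegative self-adjoint operator is $\mathcal A_k$.

**Theorem 1 (The cost of each depth).** *Fix $K>0$ and $0\le k\le r$. All maps below take values in the closed ball of radius $K$ in $\mathbb R^D$, and $h\to0$.*

*(a) If $\phi_h\to u$ weakly in $L^2(\mu)$, then $\liminf h^{-(2k+1)}\mathcal E_h(\phi_h)\ge\mathcal Q_k(u)$.*

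*(b) If $\mathcal Q_k(u)<\infty$, there are $\phi_h\to u$ in $L^2(\mu)$ with $h^{-(2k+1)}\mathcal E_h(\phi_h)\to\mathcal Q_k(u)$.*

*(c) If $\mathcal E_h(\phi_h)=O(h^{2r+1})$, a subsequence converges strongly in $L^2(\mu)$ to a function of $x^r$. Moreover, for $Y=Y^a_{k,j}$, any ball $B$ and sufficiently small $s$, the flow $e^{sY}$ satisfies*

$$\int_B\|T_h\phi_h(e^{sY}x,a)-T_h\phi_h(x,a)\|^2dx=O\big(h^{2(r-k)}\big).\tag{5}$$

Parts (a) and (b) are a Mosco convergence statement at each depth. Part (c) excludes fine-scale oscillation. Equation (5) bounds the effect of a displacement at depth $k$ on the predicted latent, which is the quantity that the planner scores.

Now minimise (2) over encoders bounded by $K$. A *near-minimiser* satisfies $\mathcal L_h(\phi_h)\le\inf\mathcal L_h+o(h^{2r+1})$. We treat two cases.

- **(i)** $\mathcal R$ is weakly continuous on laws supported in the ball, and $\lambda_h/h^{2r+1}\to\kappa\in(0,\infty)$.
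- **(ii)** $\mathcal R$ is a continuous function of the expectations of finitely many continuous functions of polynomial growth, and it vanishes at $\mathcal N(0,I_D)$. The weights $\lambda_h\ge 0$ are arbitrary, and $K$ exceeds a constant that depends only on $\mathcal R$.

Case (i) includes SIGReg averaged over all directions. Case (ii) includes SIGReg with fixed projections and knots, the variance and covariance terms of VICReg (Bardes et al., 2022), and SVReg (Ren et al., 2026). We write $\mathcal R(u)$ for the regulariser of the law of $u$ under $\mu$.

**Theorem 2 (Only the deepest variables are retained).** *Fix any $D\ge1$, and let $\phi_h$ be near-minimisers in case (i) or (ii).*

*(a) Every sequence $h\to0$ has a subsequence along which $\phi_h\to u(x^r)$ in $L^2(\mu)$, and (5) holds. If $X$ and $\tilde X$ have law $\mu$ and share their deepest block, then $\mathbb E\|\phi_h(X)-\phi_h(\tilde X)\|^2\to0$.*

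*(b) In case (i), $u$ minimises $\mathcal Q_r+\kappa\mathcal R$ over maps bounded by $K$, and $h^{-(2r+1)}\inf\mathcal L_h$ converges to this minimum.*

*(c) In case (ii), suppose $\lambda_h/h^{2r+1}\to\infty$ and $\mathcal R$ is positive on point masses. Then $\mathcal R(u)=0$, $u$ is nonconstant, and $\inf\mathcal L_h\asymp h^{2r+1}$.*

*(d) Suppose actions enter only $F^0$, and the context has $r+1$ frames over which the moment bound holds. Then (a) and (c) remain true for linear predictors and for any encoder class containing the smooth compactly supported functions of $x^r$ bounded by $K$.*

Part (c) includes every fixed weight $\lambda>0$. The regulariser is then fully satisfied while every shallower variable disappears from the planning distance. Extra width does not help, because the additional coordinates are filled with nonlinear functions of $x^r$. Part (d) covers images that show $x^r$ but hide velocities.

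**Corollary 1 (The nonlinear retention threshold).** *Let $\mathcal R=\|\operatorname{Cov}z-I\|_F^2$ and $\lambda_h/h^{2r+1}\to\kappa\in(0,\infty]$. Suppose $\mathcal A_r$ has compact resolvent, with orthonormal eigenfunctions $e_i$ and eigenvalues $0=\theta_0<\theta_1\le\cdots$, where $\theta_D<\theta_{D+1}$. As $h\to0$ and then $K\to\infty$, near-minimisers converge in $L^2(\mu)$, up to a rigid motion, to*

$$\big(\sqrt{v_i}\,e_i(x^r)\big)_{1\le i\le D},\qquad v_i=\Big(1-\frac{\theta_i}{2\kappa}\Big)_+ .$$

The threshold of Anonymous (2027) therefore holds in nonlinear systems once the factors are correctly identified. They are eigenfunctions on the deepest block, and their innovations are $\theta_ih^{2r+1}$. They need not include any logged coordinate.

## 3 Acquisition and suppression during training

Consider gradient flow in $L^2(\mu_h)$ for a freely varying encoder, with an optimal predictor and the covariance penalty. No bound on the encoder is imposed here. While the encoder is injective, the predictor already outputs $T_h\phi$, so the context gradient vanishes (Anonymous, 2027, Proposition 1). Put $M_h=T_h^*T_h$, a self-adjoint Markov operator on $L^2(\mu_h)$. Since $\mathcal E_h(\phi)=\langle\phi,(I-M_h)\phi\rangle$, the flow of $\frac12\mathcal L_h$ in training time $\tau$ is

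$$\partial_\tau\phi=-(I-M_h)\phi-2\lambda_h(\operatorname{Cov}\phi-I)(\phi-\mathbb E\phi).\tag{6}$$

The first term is the target gradient. A detached target deletes it.

We initialise with $\phi_0=\sum_i\xi_i\chi_i$, where the $\xi_i$ are independent $\mathcal N(0,I_D)$ vectors. The functions $\chi_i\in C_c^\infty(\mathbb R^n)$ have summable $C^1$ norms and span a dense subspace of $C_0(\mathbb R^n)$. *Stage $k$* consists of the training times

$$h^{-(2k-1)}\ll\tau_h\ll h^{-(2k+1)},$$

with no lower restriction when $k=0$.

**Theorem 3 (Layers are removed in order of depth).** *Let $D\ge2n+2$, with arbitrary weights $\lambda_h\ge0$. Each of the following holds almost surely.*

*(a) For fixed $h$, the solution of (6) exists for all time. It is injective at every time on a fixed set of full measure, so the context gradient vanishes throughout training.*

*(b) During stage $k\le r$, the encoder converges to $\Pi_k\phi_0$, up to an invertible affine map of the latent. The fraction of latent variance not explained by $x^{\ge k}$ tends to zero. At time $\sigma h^{-(2k+1)}$, $\sigma>0$, the corresponding limit is $e^{-\sigma\mathcal A_k}\Pi_k\phi_0$.*

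*(c) Fix a nonzero $\psi\in\mathcal H_k$ of polynomial growth with $\Pi_{k+1}\psi=0$. Its linear-probe score during stage $l$ converges to a number $R^2_l$, where*

$$0<R_0^2<R_1^2<\dots<R_k^2,\qquad R^2_{k+1}=\dots=R^2_r=0 .$$

*(d) With a detached target, every linear-probe score is constant during training.*

Acquisition and suppression thus have one cause. Removing shallower layers clears interference from a variable's linear readout, and the same process later removes the variable. By (a), an unrestricted probe can still recover the whole state at every finite time. By (b), the removed variables nevertheless have a vanishing share of the latent distance. This gives a mechanism for two observations of Anonymous (2027): the rise and fall of block decodability, and decodability without influence on the planning cost.

## 4 Physical systems: retention and planning

**Pushing.** Couple a pusher $y_P$ to a block $y_B$ through a smooth compliant contact force $\varphi$, with $\varphi'$ positive and bounded:

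$$\ddot y_P=a-\varphi(y_P-y_B),\qquad \ddot y_B=\varphi(y_P-y_B).$$

A white-noise force on the block gives the staircase $(\dot y_B,y_B,\dot y_P,y_P)$. The limiting latent is a function of the pusher position alone, so it cannot express a block goal. The part of the block position not explained by the pusher's state gains decodability in stage 1 and loses it in stage 2.

Moving the same noise to the pusher gives the staircase $(\dot y_P,y_P,\dot y_B,y_B)$. The limiting latent is now a function of the block position alone.

**Flat outputs.** The second outcome illustrates a general rule. A system with actuator noise is *feedback linearisable* if, in suitable coordinates $x=(y_j^{(i)})_{j\le m,\ i<\nu_j}$, it reads

$$y_j^{(\nu_j)}=\alpha_j(x)+\sum_l\beta_{jl}(x)\,(a_l+\dot W^l),\qquad \beta(x)\text{ invertible}.\tag{7}$$

The chain lengths $\nu_1\ge\dots\ge\nu_m$ are the controllability indices. The vector $y$ is a *flat output*: without noise, its path determines the state and the action (Fliess et al., 1995; Isidori, 1995).

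To isolate the representation, let the planner use the exact noise-free dynamics and actions in $\mathbb R^m$. Given a limiting encoder $u$, an equilibrium goal $x_g$ and times $0<t_1<t_2$, it minimises

$$\int_{t_1}^{t_2}\|u(x_t^r)-u(x_g^r)\|^2dt .\tag{8}$$

**Theorem 4 (Forgetting finds flat outputs).** *Under the standing assumptions:*

*(a) System (7) is a staircase with $r=\nu_1-1$ and $x^r=(y_j)_{j:\nu_j=\nu_1}$.*

*(b) Suppose all indices are equal, and let $u=(e_1,\dots,e_D)$ be the limit in Corollary 1 with $\kappa=\infty$. If $m=1$, then for every $D\ge1$ and every initial state, (8) has minimum zero and every minimiser holds the full state at $x_g$ on $[t_1,t_2]$. If $m>1$, the same holds for goals and plans with $y_t$ in any fixed ball on $[t_1,t_2]$, once $D$ is large enough.*

*(c) If the indices are not all equal, then for every limiting encoder and every goal there are plans of zero cost that end arbitrarily far from the goal.*

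*(d) For any staircase system with one noisy actuator, the optimal loss in Theorem 2(c) has order $h^{2n-1}$ if and only if the system is locally feedback linearisable on an open dense set. Otherwise it is at least of order $h^{2n-3}$.*

**A retained variable that is not a logged coordinate.** A planar vertical take-off aircraft has centre of mass $\mathbf c$, roll angle $\vartheta$ and axis $\mathbf n=(-\sin\vartheta,\cos\vartheta)$. Writing $\mathbf n'=d\mathbf n/d\vartheta$, its equations are

$$\ddot{\mathbf c}=a_1\mathbf n-\epsilon a_2\mathbf n'-(0,1),\qquad\ddot\vartheta=a_2,\qquad\epsilon\ne0 .$$

Add white noise to the torque $a_2$, and put $y=\mathbf c+\epsilon\mathbf n$. This gives a staircase with blocks $\dot\vartheta$, $(\vartheta,\dot y)$ and $y$. The six usual state coordinates all have depth at most one, while $y$ has depth two. Optimal encoders therefore converge to functions of $y$. This point is the aircraft's centre of oscillation, the flat output found analytically by Martin et al. (1996).

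## 5 Related work

The separation of target and context gradients, and the linear retention threshold, are due to Anonymous (2027). Ren et al. (2026) analyse competition between modes in a linear encoder. Pendharkar (2026) documents the loss of exogenous features, and Toso et al. (2026) show that unstable modes can be discarded. Kang et al. (2026) prove that linear encoders keep the whole state as nondegenerate noise vanishes. Our limit differs because the innovations vanish at different orders.

For nonlinear encoders, Klindt et al. (2026) prove recovery in isotropic Gaussian worlds, and Nicollier et al. (2026) treat certain other latent geometries. Zhang et al. (2026) add actions, under a spectral condition that forces the largest innovation to be less than twice the smallest. That condition fails for small $h$ whenever $r\ge1$. To our knowledge, Theorems 2–4 are the first to identify what a JEPA retains in nonlinear systems with degenerate noise, and to connect it to flatness. When $r=0$, (4) is the energy of slow feature analysis (Sprekeler et al., 2014). Singular functions of transition operators are also used in the variational approach of Wu & Noé (2020).

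The analysis builds on earlier ideas. The scales $h^{k+1/2}$ are familiar for noise passing through a chain of equations (Delarue & Menozzi, 2010). The exponent $2k+1$ and the constant $c_k$ occur in the short-time norm decay of matrix semigroups (Achleitner et al., 2023), and Gadat & Miclo (2013) compute such norms for explicit kinetic models. We need the whole limiting form at every depth, together with compactness. The passage from forms to flows follows Mosco (1994). Proposition 1 is a standard use of Frobenius' theorem, and embedding by eigenfunctions goes back to Bérard et al. (1994).

## 6 Discussion and limitations

The results suggest that the location of disturbances in the training data is a design choice. Unlogged actuator noise favours the object being manipulated. Disturbances applied to the object favour the robot.

The theorems are asymptotic in $h$ at fixed width, and we do not estimate how small $h$ must be on a benchmark. They exclude hard contact and variables that the noise never reaches. If white noise acts directly on every coordinate, then $r=0$ and no layer is removed. SIGReg averaged over all directions is covered when its weight has the scale of the optimal prediction error. We have not settled that regulariser at fixed weight.

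Theorem 3 concerns a freely varying encoder and an optimal predictor. It does not explain the distractor that Anonymous (2027) saw lost under a detached target. Theorem 4 concerns the limiting representation and does not bound the errors of a learned predictor or of the search. We report no experiments.

## A PROOFS

Vector fields act as differential operators, and $L_a=f_a+\frac12\sum_jg_j^2$. Adjoints of differential operators and diffusion semigroups are taken with respect to Lebesgue measure. We use three published results.

**[Ho]** (Hörmander, 1967). If smooth fields $Y_i$ and their brackets span at every point, then for each ball $B$ there are $C,\delta>0$ with $\|v\|_{H^\delta}\le C(\|v\|_2+\sum_i\|Y_iv\|_2)$ for $v\in C_c^\infty(B)$. Also, under (H), distributional solutions of $\partial_tv=L_a^*v$ are smooth.

**[KS]** (Kusuoka & Stroock, 1987; Kusuoka, 2003). Consider a diffusion with semigroup $S_t$ whose fields are bounded with all their derivatives. Suppose that finitely many brackets, each containing a noise field, span uniformly. Give noise fields weight one and the drift weight two. For each bracket $Y$ of weight $w$ containing a noise field, there are random variables $\Xi(t,x)$, bounded in $L^2$ uniformly over $x$ and $0<t\le1$, such that

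$$YS_tv(x)=t^{-w/2}\,\mathbb E_x[v(X_t)\,\Xi(t,x)]\qquad(v\in C_b^\infty).$$

Subtracting a constant from $v$ gives

$$|YS_tv|^2\le Ct^{-w}\big(S_t(v^2)-(S_tv)^2\big).\tag{9}$$

**[Fr]** (Friedrichs, 1944). If $Z$ is a smooth vector field and $u\in L^2_{\rm loc}$, then $Z(u_\varepsilon)-(Zu)_\varepsilon\to0$ in $L^2_{\rm loc}$, where the subscript denotes mollification.

### A.1 Preliminaries

**Lemma 1.** *Let the distribution $u$ depend only on $x^{\ge k}$.*

*(a) If $k\ge1$, then $L_au=f_au$ depends only on $x^{\ge k-1}$, and $Z_j^{k-1}f_au=Z_j^ku$.*

*(b) $g_jL_a^ku=g_jf_a^ku=Z_j^ku=(-1)^kY^a_{k,j}u$.*

*(c) If $Z^k_ju=0$ for all $j$, then $u$ depends only on $x^{\ge k+1}$.*

*Proof.* For $k\ge1$ we have $g_ju=0$ and $f_au=\sum_{l\ge k}F^l\cdot\nabla_lu$. In this sum only $F^k$ involves $x^{k-1}$. This proves (a), and iteration gives the first two equalities of (b). By induction from (3), $Y^a_{k,j}$ has component $(-1)^kb^k_j$ in block $k$ and none in deeper blocks, which gives the third. In (c), $u$ is annihilated by all $Y^a_{i,j}$ with $i\le k$, hence by their brackets. Condition (H) gives $\nabla_iu=0$ for $i\le k$. □

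**Lemma 2.** *Let $u\in\mathcal H_k$ be bounded by $K$, with distributional derivatives $Z^k_ju\in L^2(\mu)$. Then $u$ is a limit, in $L^2(\mu)$ and in energy, of smooth compactly supported functions of $x^{\ge k}$ bounded by $K$. Moreover, $\ker\mathcal A_k=\mathcal H_{k+1}$.*

*Proof.* The field $Z=\sqrt\rho\,Z^k_j$ has Schwartz coefficients, and $Zu\in L^2(dx)$. At $x$, the commutator in [Fr] is bounded by $CK$ times the supremum of the first derivatives of those coefficients on the unit ball about $x$. This bound is square integrable, so $Zu_\varepsilon\to Zu$ in $L^2(dx)$. Multiplying $u_\varepsilon$ by a cutoff $\chi(x^{\ge k}/N)$ adds a derivative term of size $O(K|b_j^k|/N)$, which vanishes in $L^2(\mu)$. Both operations preserve the bound and the dependence on $x^{\ge k}$.

Bounded elements of $\mathcal H_{k+1}$ therefore have zero energy, and so do their limits. The reverse inclusion is Lemma 1(c). □

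**Localisation.** Fix an action $a$ and a ball $B=B_R$. Multiply $f_a$ and the $g_j$ by a compactly supported cutoff equal to one on $B_{R+3}$. Add noise fields $\zeta\partial_1,\dots,\zeta\partial_n$, where $\zeta$ is smooth, vanishes on $B_{R+1}$ and equals one outside $B_{R+2}$. By (H) and compactness, the resulting semigroup $S_t$ satisfies [KS].

Started in $B$, the original and modified diffusions agree until they leave $B_{R+1}$. This happens before time $h$ with probability $O(e^{-c/h})$. On $B$, conditional means and variances of functions bounded by $K$ therefore change by $O(e^{-c/h})$.

The adjoint generator is a diffusion operator plus a bounded potential. By the Feynman–Kac formula, $S_t^*$ is positive and bounded on $L^\infty$ for $t\le1$. It is also a contraction on $L^1$. Hence, for $w\in C_c^\infty(B)$,

$$\|S_t^*w-w\|_1+\|S_t^*w-w\|_\infty=O(t).\tag{10}$$

Scheffé's lemma gives $p_h\to p$ in $L^1$. Approximating $p(\cdot,a)$ by such functions $w$ shows that the law of $X_t$ tends to $\mu$ in total variation, uniformly over $t\le h$. In particular $\mu_h\to\mu$ in total variation.

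### A.2 Theorem 1

In (a) and (c) we may work one coordinate at a time. We may also assume $\phi_h\in C_c^\infty$. Indeed, $\sqrt{\mathcal E_h}$ is a seminorm dominated by the $L^2(\mu_h)$ norm and $T_h$ is a contraction, so an approximation within $h^{r+1}$ in $L^2(\mu+\mu_h)$ affects neither statement. Write $\mathcal E_h=\sum_a\mathcal E_h^a$ for the decomposition over actions.

The monic Legendre polynomial of degree $i$ on $[0,1]$ has the least $L^2$ norm among monic polynomials of that degree. Its squared norm is $(i!)^4/((2i)!(2i+1)!)$. Thus

$$\min_{\deg \pi<i}\int_0^1\Big(\frac{t^i}{i!}+\pi(t)\Big)^2dt=c_i .\tag{11}$$

**Part (a).** Assume the lower limit is finite. Fix $a$ and put $\ell_a=\liminf h^{-(2k+1)}\mathcal E^a_h(\phi_h)$. Choose test functions $\psi_j\in C_c^\infty(B)$. Choose $w\in C_c^\infty(B)$, positive on their supports, with $0\le w<p(\cdot,a)$. Then $w\le p_h(\cdot,a)$ for small $h$.

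Differentiating $S_{h-s}((S_s\phi_h)^2)$ in $s$ expresses the conditional variance as an integral of squared derivatives along the noise fields. Integrating that identity against $w$ gives

$$\int_0^h\!\!\int_B\sum_j|g_jS_s\phi_h|^2\,S^*_{h-s}w\;dx\,ds\le\mathcal E_h^a(\phi_h)+O(e^{-c/h}).$$

Set $\Phi_h(s)=\sum_j\int\psi_j\,g_jS_s\phi_h\,dx$ and $N=\sum_j\int\psi_j^2/w\,dx$. By Cauchy–Schwarz and (10),

$$\int_0^h\Phi_h(s)^2ds\le(N+o(1))\big(\mathcal E^a_h(\phi_h)+O(e^{-c/h})\big).\tag{12}$$

All derivatives can be moved onto the test functions:

$$\Phi_h^{(i)}(s)=\int S_s\phi_h\;(L_a^*)^i\sum_jg_j^*\psi_j\,dx .$$

Since $|S_s\phi_h|\le K$, each derivative of $\Phi_h$ is bounded uniformly in $s$ and $h$, however rough the encoder is. Weak convergence gives

$$\Phi_h^{(i)}(0)\to d_i:=\sum_j\langle g_jL_a^iu,\psi_j\rangle .$$

Taylor's theorem at order $i$ and (11) now yield

$$\|\Phi_h\|_{L^2(0,h)}\ge h^{i+1/2}\big(\sqrt{c_i}\,|d_i|-o(1)\big).$$

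Comparison with (12) gives $d_i=0$ for $i<k$, and $c_kd_k^2\le N\ell_a$.

The ball and test functions were arbitrary, so $g_jL_a^iu=0$ for $i<k$. Applying Lemma 1(b) and (c) for $i=0,\dots,k-1$ shows that $u\in\mathcal H_k$ and $g_jL_a^ku=Z_j^ku$. Let $w$ approach $p(\cdot,a)$ on the supports of the $\psi_j$. Then

$$c_k\Big(\sum_j\langle Z_j^ku,\psi_j\rangle\Big)^2\le\ell_a\sum_j\int\frac{\psi_j^2}{p(x,a)}\,dx .$$

By the Riesz representation theorem, the $Z_j^ku$ are functions and $c_k\sum_j\int|Z_j^ku|^2p(x,a)\,dx\le\ell_a$. Sum over $a$. Lemma 2 places $u$ in the domain of $\mathcal Q_k$, which proves (a).

**Part (b).** By Lemma 2 and a diagonal argument, it suffices to treat a smooth compactly supported function $u$ of $x^{\ge k}$.

Let $v$ be a smooth function of $x^{\ge i}$ whose derivatives have polynomial growth. By Lemma 1, $v(X_t)$ has time derivatives $f_a^lv(X_t)$ for $l\le i$. Taylor's formula, followed by Itô's formula for $f_a^iv(X_t)$, gives

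$$v(X_h)=\sum_{l\le i}\frac{h^l}{l!}f_a^lv(X_0)+\sum_j\int_0^h\frac{(h-s)^i}{i!}Z_j^iv(X_s)\,dW_s^j+O_{L^2}(h^{i+1}).\tag{13}$$

In particular, $\mathcal E_h(v)=O(h^{2i+1})$.

Fix an action $a_0$. Write the optimal polynomial in (11) for degree $k$ as $\pi_k(t)=\sum_{l=0}^k\gamma_l\,t^{k-l}/(k-l)!$, where $\gamma_0=1$. Define

$$\phi_h=\sum_{l=0}^k\gamma_lh^lf_{a_0}^lu .$$

By Lemma 1(a), $f_{a_0}^lu$ depends only on $x^{\ge k-l}$, and $Z_j^{k-l}f_{a_0}^lu=Z_j^ku$. Apply (13) to each term with $i=k-l$. Up to a function of $(X_0,a)$ and an error $O_{L^2}(h^{k+1})$, the variable $\phi_h(X_h)$ equals

$$h^k\sum_j\int_0^h\pi_k(1-s/h)\,Z_j^ku(X_s)\,dW_s^j .$$

Itô's isometry, total variation convergence and the moment bounds give $\mathcal E_h(\phi_h)\le h^{2k+1}(\mathcal Q_k(u)+o(1))$.

Finally, project $\phi_h$ onto the ball of radius $K$. The projection is 1-Lipschitz, so it does not increase conditional variance. The projected maps converge boundedly to $u$, and (a) supplies the matching lower bound.

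**Part (c).** Pass to a subsequence with weak limit $u$. By (a), $u\in\mathcal H_r$. Fix $a$ and $B$, and put $V_h=S_h(\phi_h^2)-(S_h\phi_h)^2$. Since $p_h$ is bounded below on $B$, we have $\int_BV_h\,dx=O(h^{2r+1})$. The field $Y^a_{k,j}$ has weight $2k+1$, so (9) gives

$$\int_B|Y^a_{k,j}S_h\phi_h|^2dx=O\big(h^{2(r-k)}\big),\qquad k\le r .\tag{14}$$

Applying (14) on a larger ball and integrating along the flow of $Y^a_{k,j}$ proves (5).

By (H), (14), [Ho] and Rellich's theorem, the family $S_h\phi_h$ is precompact in $L^2_{\rm loc}(B)$. By (10), it tends to $u$ in distributions. It therefore tends to $u$ strongly. For $w\in C_c^\infty(B)$, a second use of (10) gives

$$\int w\,\phi_h^2=\int w\,(S_h\phi_h)^2+\int w\,V_h+O(h)\longrightarrow\int w\,u^2 .$$

Together with weak convergence, this gives $\phi_h\to u$ in $L^2_{\rm loc}(B)$. Since $B$ is arbitrary and the maps are bounded, they converge in $L^2(\mu)$. □

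### A.3 Theorem 2 and Corollary 1

**Removing the predictor.** For each $h$,

$$\inf\mathcal L_h=\inf(\mathcal E_h+\lambda_h\mathcal R).\tag{15}$$

The left side is at least the right. Conversely, approximate an encoder uniformly by a map with finitely many values in the open ball. Add to its first coordinate a sufficiently small multiple of a Borel injection $\mathbb R^n\to[0,1]$. The result is injective, so its prediction error equals its innovation. Both $\mathcal E_h$ and $\mathcal R$ are continuous under uniform approximation, which proves (15).

**An upper bound.** We claim $\inf\mathcal L_h=O(h^{2r+1})$. In case (i), the zero encoder suffices.

In case (ii), let $\mathcal R$ depend on $\mathbb E\Lambda(z)\in\mathbb R^N$. After deleting redundant components, the functions $1,\Lambda_1,\dots,\Lambda_N$ are linearly independent. The Gaussian mean $\eta_*$ of $\Lambda$ lies in the interior of the convex hull of $\Lambda(\mathbb R^D)$. Otherwise a nonzero linear functional of $\Lambda-\eta_*$ would be nonnegative with Gaussian mean zero, and would vanish identically.

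Choose a simplex in that hull with $\eta_*$ in its interior. This yields finitely many points $z_s$, a closed ball $U$ of radius $\varepsilon>0$ about $\eta_*$, and probability weights $w_s(\eta)$, continuous in $\eta\in U$, such that $\sum_sw_s(\eta)\Lambda(z_s)=\eta$. Take $K\ge\max_s\|z_s\|$.

Let $u_\eta$ be the step function of the first coordinate of $x^r$ that takes the values $z_s$ on consecutive intervals of $\mu$-probability $w_s(\eta)$. It depends continuously on $\eta$ in $L^2(\mu)$. Using a partition of unity on $U$, approximate this family by a continuous family $\tilde u_\eta$ of convex combinations of finitely many smooth compactly supported functions of $x^r$, each bounded by $K$.

For a close approximation and small $h$, the continuous map $\Theta_h(\eta)=\int\Lambda(\tilde u_\eta)\,d\mu_h$ is within $\varepsilon$ of the identity on $U$. Brouwer's theorem, applied to $\eta\mapsto\eta_*+\eta-\Theta_h(\eta)$, gives $\eta_h$ with $\Theta_h(\eta_h)=\eta_*$. The encoder $\tilde u_{\eta_h}$ has regulariser exactly zero. Its innovation is $O(h^{2r+1})$ by (13) and convexity. Equation (15) proves the claim.

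**Parts (a)–(c).** Near-minimisers now satisfy $\mathcal E_h(\phi_h)=O(h^{2r+1})$, so Theorem 1(c) gives (a). Along a convergent subsequence, the latent laws converge weakly, and the regulariser tends to $\mathcal R(u)$.

In case (i), Theorem 1(a) gives

$$\liminf h^{-(2r+1)}\mathcal L_h(\phi_h)\ge\mathcal Q_r(u)+\kappa\mathcal R(u).$$

Theorem 1(b) and (15) bound the upper limit by $\mathcal Q_r(v)+\kappa\mathcal R(v)$ for every admissible $v$. This proves (b).

In (c), the bound $\lambda_h\mathcal R=O(h^{2r+1})$ forces $\mathcal R(u)=0$. Thus $u$ is nonconstant, and $\mathcal Q_r(u)>0$ by Lemma 2. Theorem 1(a) then excludes any subsequence on which $\inf\mathcal L_h=o(h^{2r+1})$.

**Part (d).** The lower bounds hold for all encoders and predictors, so only the upper bound needs proof. For smooth compactly supported $u(x^r)$, the functions $f_a^lu$ with $l\le r$ do not depend on $a$. Hence $v(t)=u(X_t^r)$ is $C^r$ across changes of action, and $v^{(r)}$ has increments of size $O_{L^2}(\sqrt h)$ over one frame. Its forward difference of order $r+1$ is

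$$\int_{[0,h]^r}\Big[v^{(r)}\big(t+h+\textstyle\sum_is_i\big)-v^{(r)}\big(t+\sum_is_i\big)\Big]ds=O_{L^2}(h^{r+1/2}).$$

With $t=-rh$, this is the error of a fixed linear extrapolation from $r+1$ frames. Use that predictor with the encoders constructed above. □

**Corollary 1.** Let $J=\mathcal Q_r+\kappa\mathcal R$, with $\infty\cdot0=0$. Centre and rotate $u$ so that its covariance is diagonal, with entries $v_1\ge\dots\ge v_D$, and put $v_{D+1}=0$. Summation by parts and Ky Fan's principle give

$$\mathcal Q_r(u)\ge\sum_l(v_l-v_{l+1})\sum_{1\le i\le l}\theta_i=\sum_iv_i\theta_i .$$

Minimising $v_i\theta_i+\kappa(v_i-1)^2$ gives the stated variances. At these values, $v_l>v_{l+1}$ implies $\theta_l<\theta_{l+1}$. Equality then forces the first $l$ coordinates to span $e_1,\dots,e_l$. The minimiser is therefore unique up to a rigid motion. By compactness of the resolvent, every minimising sequence approaches this set.

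Given $\varepsilon>0$, choose smooth compactly supported $v(x^r)$ with $J(v)\le\min J+\varepsilon$, whitening it if $\kappa=\infty$. Take its approximations from Theorem 1(b), bounded by $\|v\|_\infty$. If $\kappa=\infty$, multiply them by the inverse square roots of their covariances, which tend to $I$. These encoders are admissible for $K>2\|v\|_\infty$ and small $h$. By (15) and Theorem 1, near-minimisers are precompact and their limit points have $J\le\min J+\varepsilon$. Let $\varepsilon\to0$. □

### A.4 Theorem 3

**Solving the flow.** Put $U_\tau=e^{-\tau(I-M_h)}$, a Markov operator, and $\bar\phi=\int\phi_0\,d\mu_h$. The solution of (6) is

$$\phi_\tau=\bar\phi+\Gamma_\tau(U_\tau\phi_0-\bar\phi),\qquad\dot\Gamma_\tau=-2\lambda_h(\operatorname{Cov}\phi_\tau-I)\Gamma_\tau,\quad\Gamma_0=I .\tag{16}$$

It is unique because (6) is locally Lipschitz in $L^2(\mu_h)$. It is global because $\frac d{d\tau}\|\Gamma\|_F^2\le4\lambda_h\|\Gamma\|_F^2$. Liouville's formula shows that $\Gamma_\tau$ is invertible. With a detached target, (16) holds with $U_\tau=I$. Since $\phi_0$ is injective, as shown next, this proves (d).

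**Part (a).** Let $S^a_t$ be the semigroup of (1) without localisation. For $v\in L^1$, the function $(S_h^a)^*v$ is smooth by [Ho]. Thus $\mu_h$ has a smooth density $\rho_h$. The open set $\Omega=\{\rho_h>0\}$ contains $X_0$ and $X_h$ almost surely, and on it

$$M_hv=\rho_h^{-1}\sum_a(S_h^a)^*\big(p_h(\cdot,a)\,S_h^av\big).$$

By the closed graph theorem, $M_h$ is continuous from $L^\infty(\mu_h)$ to $C^1(\Omega)$. Therefore $U_\tau v=e^{-\tau}\sum_l\tau^lM_h^lv/l!$ is $C^1$ in $(\tau,x)$ for $v\in C_b^1$, with local bounds proportional to $\|v\|_{C^1}$.

Fix $\tau$ and distinct $x,x'\in\Omega$. Take bumps $0\le v\le1$ with $v(x)=1$ and supports shrinking to $x$. For $l\ge1$, the functions $M_h^lv$ tend to zero in $L^2(\mu_h)$ and are locally bounded in $C^1$, so they tend to zero pointwise. Hence $U_\tau v(x)-U_\tau v(x')\to e^{-\tau}$. Since the $\chi_i$ have dense span, some

$$s_i(\tau,x,x')=U_\tau\chi_i(x)-U_\tau\chi_i(x')$$

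is nonzero.

On the open set $\{s_i\ne0\}$, a collision $U_\tau\phi_0(x)=U_\tau\phi_0(x')$ requires $\xi_i=-\sum_{l\ne i}\xi_ls_l/s_i$. Given the other coefficients, the right side is a $C^1$ map of $2n+1$ variables into $\mathbb R^D$. Its image is Lebesgue null, so a collision has probability zero. A countable union over $i$ and (16) prove (a).

**Part (b).** Fix a bounded function $\psi$. The resolvent

$$v_h=\big(I+h^{-(2k+1)}(I-M_h)\big)^{-1}\psi$$

is bounded by $\|\psi\|_\infty$ and minimises $h^{-(2k+1)}\mathcal E_h(v)+\|v-\psi\|^2_{\mu_h}$. The functional $\mathcal Q_k(v)+\|v-\psi\|_\mu^2$ has the unique minimiser $v_*=(I+\mathcal A_k)^{-1}\Pi_k\psi$, which has the same bound.

Theorem 1(a) and (b), with total variation convergence, show that every weak limit of $v_h$ is $v_*$ and that the minimum values converge. Each of the two terms satisfies its own lower bound in the limit. Hence $\|v_h-\psi\|_\mu\to\|v_*-\psi\|_\mu$, and $v_h\to v_*$ strongly.

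Embed $L^2(\mu_h)$ in $L^2(dx)$ by multiplication by $\sqrt{\rho_h}$, and extend the resolvents by zero. Since $\sqrt{\rho_h}\to\sqrt\rho$ in $L^2$, these positive contractions converge strongly. So does any continuous function of them. Take the function $s\mapsto e^{-\sigma(1/s-1)}$, with value zero at $s=0$. This gives

$$U_{\sigma h^{-(2k+1)}}\psi\longrightarrow e^{-\sigma\mathcal A_k}\Pi_k\psi .\tag{17}$$

Now let $\tau_h$ lie in stage $k$. If $\psi\in\mathcal H_k$, the spectral theorem and (17) give, for every $\sigma>0$,

$$\limsup\|(I-U_{\tau_h})\psi\|\le\|(I-e^{-\sigma\mathcal A_k})\psi\|.$$

The right side vanishes as $\sigma\to0$. If $\psi\perp\mathcal H_k$ and $k\ge1$, then likewise

$$\limsup\|U_{\tau_h}\psi\|\le\|e^{-\sigma\mathcal A_{k-1}}\Pi_{k-1}\psi\|.$$

By Lemma 2, the right side tends to $\|\Pi_k\psi\|=0$ as $\sigma\to\infty$. Thus $U_{\tau_h}\phi_0\to\Pi_k\phi_0$.

For $l\le r$, the coordinates of $(\Pi_l-\Pi_{l+1})\phi_0$ are independent Gaussian elements with full support in an infinite-dimensional space. They are almost surely linearly independent. The matrices $C_l=\operatorname{Cov}_\mu(\Pi_l\phi_0)$ therefore satisfy

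$$C_0\succ C_1\succ\dots\succ C_r\succ0 .\tag{18}$$

By (16), the variance of $\phi_{\tau_h}$ not explained by $x^{\ge k}$ is at most $\|\Gamma\|^2\|U_{\tau_h}\phi_0-\Pi_k\phi_0\|^2$. Its total variance is at least $\|\Gamma\|^2(\lambda_{\min}(C_k)-o(1))$. The ratio tends to zero.

**Part (c).** Invertible affine maps do not change linear-probe scores. Put $d=\int\psi\,\phi_0\,d\mu$, which is almost surely nonzero. The covariance of $\psi$ with $\Pi_l\phi_0$ is $d$ for $l\le k$ and zero for $l>k$. Hence $R_l^2=d^\top C_l^{-1}d/\|\psi\|_\mu^2$ for $l\le k$, and $R_l^2=0$ afterwards. Equation (18) gives the strict inequalities. □

### A.5 Proposition 1, Theorem 4 and the examples

**Proposition 1.** Let $\mathcal M_k$ be the module over smooth functions generated by the fields $\operatorname{ad}_f^ig_j$, $i\le k$, and their brackets. It is closed under brackets, and the Jacobi identity gives $[f,\mathcal M_k]\subset\mathcal M_{k+1}$. By induction, it is unchanged when $f$ is replaced by $f_a$.

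Near any point, some $\mathcal M_k$ has full rank. Ranks are lower semicontinuous, so they are all locally constant on an open dense set. There they increase strictly until they reach $n$, since two equal consecutive modules would be invariant under $f$ and the sequence would stop growing.

Frobenius' theorem for a nested family gives coordinates in which $\mathcal M_k$ is spanned by the directions of $x^0,\dots,x^k$. The inclusion $[f,\mathcal M_k]\subset\mathcal M_{k+1}$ says that $\nabla_kF^l=0$ for $l>k+1$. This gives (3) and (H). Actions enter only $F^0$, so (A) holds. □

**Theorem 4.** (a) Take $x^k=(y_j^{(\nu_j-1-k)})_{j:\nu_j>k}$. Then (3) and (A) hold, and $b^k_l=(\beta_{jl})_{j:\nu_j>k}$. These vectors span block $k$ because $\beta$ is invertible. Condition (H) follows from the triangular form of the $Y^a_{k,l}$ found in the proof of Lemma 1.

(b) Here $x^r=y$. Integrating out the other blocks in (4) shows that $\mathcal A_r$ is an elliptic operator in $y$ with smooth coefficients. We first prove that $u$ is injective.

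Let $m=1$ and $\tilde e(y)=\int_0^y|e_1'|$. Apply the inequality $\theta_1\operatorname{Var}\le\mathcal Q_r$ to truncations of $\tilde e$, which is permitted by Lemma 2. For independent copies $y,y'$, this gives

$$\mathbb E|\tilde e(y)-\tilde e(y')|^2\le2=\mathbb E|e_1(y)-e_1(y')|^2 .$$

The reverse inequality holds pointwise, so equality holds and $e_1$ is monotone. If $e_1$ were constant on an interval, the eigenvalue equation would make it zero there, and hence everywhere. Thus $e_1$ is strictly monotone.

For general $m$, take a compactly supported smooth map that equals the identity on the given ball. Its eigenfunction expansion converges in the domain of every power of $\mathcal A_r$, hence in $C^1_{\rm loc}$ by elliptic regularity. For large $D$, an affine function of $u$ therefore has derivative within $1/2$ of $I$ on the ball. So $u$ is injective there.

Zero cost now forces $y_t=y_g$ on $[t_1,t_2]$. All derivative coordinates then vanish, so $x_t=x_g$. To attain zero cost, choose a smooth path $y_t$ with the prescribed initial derivatives that equals $y_g$ from time $t_1$. Then set $a=\beta^{-1}\big((y_j^{(\nu_j)})_j-\alpha\big)$.

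(c) The same construction steers the longest chains to their goal values and a shorter chain to any value. The cost does not involve the shorter chain.

(d) The blocks are nonempty, so $r\le n-1$. A single-input system is feedback linearisable near a point exactly when some function $y$ has relative degree $n$ there, meaning that $gf^iy=0$ nearby for $i<n-1$ and $gf^{n-1}y\ne0$ (Isidori, 1995, Chapter 4).

Suppose $r=n-1$, so that all blocks are scalar. By (H), $b^r$ cannot vanish on an open set. Lemma 1 shows that $x^r$ has relative degree $n$ on the open dense set $\{b^r\ne0\}$.

Conversely, a function of relative degree $n$ is locally nonconstant and is annihilated by $\operatorname{ad}_f^ig$ for $i\le n-2$, hence by their brackets. Condition (H) at level $r$ then forces $r>n-2$. Theorem 2(c) gives the stated orders. □

**Examples.** In either pushing model, each $b^k$ is a nonzero scalar, which gives (H). Actions enter additively, which gives (A).

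For the aircraft, put $\omega=\dot\vartheta$ and $v=\dot y$. Differentiation gives $\dot v=(a_1-\epsilon\omega^2)\mathbf n-(0,1)$, so (3) and (A) hold with $g=\partial_\omega$. We have

$$[g,f_a]=\partial_\vartheta-2\epsilon\omega\,\mathbf n\cdot\nabla_v,\qquad[g,[g,f_a]]=-2\epsilon\,\mathbf n\cdot\nabla_v ,$$

and the bracket of these two fields is $-2\epsilon\,\mathbf n'\cdot\nabla_v$. Together with $g$, they span the directions of $(\omega,\vartheta,v)$. The inclusion $[f_a,\mathcal M_1]\subset\mathcal M_2$, for the modules built from $f_a$, and the identity $[\partial_{v_i},f_a]=\partial_{y_i}$ supply the directions of $y$. Thus (H) holds with $r=2$. □
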